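# Classical surrogates from fewer circuit runs than Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical surrogate is a classical function that approximates a trained quantum learning model on every input. Schreiber, Eisert and Meyer obtain surrogates of accuracy $\epsilon$ for re-uploading models from $O(T^2/\epsilon^2)$ invocations, where $T$ is the size of a Fourier grid containing the spectrum. We determine the optimal number of invocations, up to logarithmic factors, for every encoding with integer spectrum. With classical inputs, the cost is set by the number of frequencies of the output. With inputs in superposition, it is set by the number of frequencies of the quantum state, which can be much smaller. For $L$ Pauli uploads of each of $d$ features, the optimal costs are $(2L+1)^d/\epsilon^2$ and $(L+1)^d/\epsilon^2$, respectively. If the state preparation can also be undone, the optimal cost at high precision is $(\sqrt2L+1)^d/\epsilon$. All lower bounds hold for adaptive protocols.

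---

A quantum learning model is easier to deploy if its predictions can be reproduced without quantum hardware. Schreiber, Eisert and Meyer [1] formalized this requirement through *classical surrogates*. They used the Fourier expansion of re-uploading models [2, 3] to construct a surrogate with uniform error $\epsilon$ and failure probability $\delta$ from

$$
\frac{2T\|M\|_\infty^2}{\epsilon^2}\Big(\log\frac1\delta+T\log 2\Big)\tag{1}
$$

invocations of the model, where $M$ is the measured observable.

Later work has reduced the cost through random Fourier features [4, 5], restriction to small input regions [6], or tensor-network structure [7]. These methods relax the uniform guarantee or rely on further properties of the model. Tight uniform bounds from noisy classical evaluations are known for polynomials on the Boolean cube [8]. To our knowledge, the optimal cost of the original task has not been determined.

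It is natural to expect that every Fourier coefficient costs at least one invocation. In this work, we show that this holds for classical inputs and fails for inputs in superposition. Our starting point is the frequency-register state of Barthe *et al.* [9], combined with the idea of Jerbi *et al.* [10] to read a model as an input-dependent observable on a fixed state. We reduce surrogation to dimension-free shadow tomography [11–13], with an overhead linear in the number of frequencies of the state. We also give a protocol with $1/\epsilon$ scaling, and we prove lower bounds for each individual encoding.

*Spectra of re-uploading models.* As in Ref. [1], the input $x\in\mathbb R^d$ enters through gates $e^{-ix_iH}$ whose generators have integer eigenvalue differences. We shift each generator so that its lowest eigenvalue is zero. The trainable unitaries before, between and after these gates are arbitrary and may involve further qubits. The circuit prepares

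$$
|\psi(x)\rangle=\sum_{k\in\Lambda}e^{-ik\cdot x}|\psi_k\rangle,\qquad \Lambda=\Lambda_1\times\dots\times\Lambda_d ,
$$

where $\Lambda_i$ consists of all sums of one eigenvalue from each gate encoding $x_i$. The output is

$$
f(x)=\langle\psi(x)|M|\psi(x)\rangle=\sum_{\omega\in\Omega}c_\omega e^{-i\omega\cdot x},\qquad \Omega=\Lambda-\Lambda .
$$

We normalize $\|M\|_\infty\le1$ and assume $L_i=\max\Lambda_i\ge1$. We write

$$
D=|\Lambda|,\qquad T=\prod_i(2L_i+1),\qquad m=(4d)^dT,\qquad \ell=\log(m/\delta).
$$

Then $D\le|\Omega|\le T$ and $\log m=O(\log T\log\log T)$. Let $\Gamma$ be the grid with $2L_i+1$ equally spaced points of $[0,2\pi)$ in coordinate $i$. Throughout, $0<\epsilon\le1/80$ and $0<\delta\le1/4$. The letters $c,C$ denote positive universal constants.

*Surrogates and their cost.* A protocol knows the encoding gates and $M$, but not the trainable unitaries. It uses inputs from a finite set of its choice. We distinguish three kinds of invocation.

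1. A *classical* invocation returns one outcome of measuring $M$ on $|\psi(x)\rangle$ for a chosen $x$. This is the setting of Eq. (1).
2. A *superposed* invocation applies the isometry $|x\rangle\mapsto|x\rangle|\psi(x)\rangle$. This is one forward run in which only the encoding gates are controlled.
3. A *reversible* invocation applies, controlled on $x$, the unitary that exchanges $|\psi(x)\rangle$ with an orthogonal flag state $|\bot\rangle$ and fixes their orthogonal complement. It can be built from one controlled forward run and one controlled backward run.

**Definition 1 (Surrogation cost).** For each kind of invocation, consider protocols that output a classical function $g$ with

$$
\mathbb P\Big[\sup_x|f(x)-g(x)|\le\epsilon\Big]\ge1-\delta
$$

for every model with the given encoding gates. The smallest worst-case numbers of invocations are denoted $N_{\rm cl}$, $N_{\rm sup}$ and $N_{\rm rev}$. Arbitrary adaptive processing is allowed between invocations.

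*Surrogates from classical inputs.* Draw $x_1,\dots,x_N$ independently and uniformly from $\Gamma$, and take one shot $y_t$ at each. Output

$$
g(x)=\frac{|\Omega|}{N}\sum_{t=1}^Ny_tK(x-x_t),\qquad K(x)=\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{-i\omega\cdot x}.\tag{2}
$$

Recall that a *Golomb ruler* is a set of integers in which every nonzero difference occurs at most once.

**Proposition 1.** *For every encoding,*

$$
c\,\frac{|\Omega|}{\epsilon^2}\log\frac1\delta\;\le\;N_{\rm cl}\;\le\;\Big\lceil\frac{11|\Omega|}{\epsilon^2}\log\frac{2m}\delta\Big\rceil .
$$

*If each $\Lambda_i$ is an integer interval or a Golomb ruler, the lower bound holds with $\log(D/\delta)$ in place of $\log(1/\delta)$.*

*Proof.* Appendix A gives the upper bound, which is a standard analysis of the estimator (2). Appendix B proves the lower bound by hiding translates of $K$ in a quantum model. ∎

This implies Eq. (1) up to a constant. It also avoids a step in the proof of Ref. [1], where equality of singular values is used to obtain an identity between $\ell_1$-norms that holds only for $\ell_2$-norms.

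*Surrogates from superposed inputs.* Invoke the model on the uniform superposition over $\Gamma$ and Fourier transform the input register. The result is

$$
|\Psi\rangle=\sum_{k\in\Lambda}|k\rangle|\psi_k\rangle .
$$

Measure $M$, obtaining $y\in[-1,1]$, and discard the qubits of the model. Keep the first register with probability $(1+y)/2$, and otherwise replace it by an orthogonal flag. This produces a state $\rho$ of dimension $D+1$ with $\langle k|\rho|k'\rangle=\langle\psi_{k'}|\frac{1+M}2|\psi_k\rangle$. Hence

$$
\langle u_x|\rho|u_x\rangle=\frac{1+f(x)}{2D},\qquad |u_x\rangle=\frac1{\sqrt D}\sum_{k\in\Lambda}e^{ik\cdot x}|k\rangle.\tag{3}
$$

Each value $f(x)$ is thus encoded in an event of probability at most $1/D$. A batch of $D$ copies amplifies this signal to constant size, and shadow tomography lets the same batches serve all inputs. This gives our main result.

**Proposition 2.** *For every encoding,*

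$$
c\,\frac{D}{\epsilon^2}\log\frac D\delta\;\le\;N_{\rm sup}\;\le\;C\,\frac{D}{\epsilon^2}\,\ell\log m .
$$

*For $\epsilon\le D^{-1/2}$, the factor $\log m$ can be dropped. For all $\epsilon$, there is a protocol with $O(D\ell\log^4m/\epsilon^2)$ invocations whose remaining running time is polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* See Appendices A and B. The lower bound uses random phases to give an arbitrary quantum protocol the likelihood function of a coin-tossing experiment. ∎

For fixed $d$ we have $m=O(T)$, so the last protocol is efficient in the sense of Ref. [1]. The parameter $D$ also controls storage: a surrogate can be compressed to $O(D\log m/\epsilon^2)$ numbers, and $D/2$ bits are necessary (Appendix C).

*Surrogates from reversible invocations.* If $|\Psi\rangle$ can be unprepared, all $c_\omega$ can be estimated together by quantum gradient estimation [14–16]. The uniform error then depends on how precision is shared among the frequencies. For a probability vector $\mu$ on $\Lambda$, define

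$$
p_\omega(\mu)=\sum_{k\in\Lambda:\;k-\omega\in\Lambda}\mu_k,\qquad Q=\max_\mu\sum_{\omega\in\Omega}\sqrt{p_\omega(\mu)} .
$$

Since $p_\omega\le1$ and $\sum_\omega p_\omega=D$, we have $D\le Q\le\sqrt{D|\Omega|}$.

**Proposition 3.** *For every encoding,*

$$
c\,\frac D\epsilon\;\le\;N_{\rm rev}\;\le\;C\,\frac{Q\,\ell}\epsilon .
$$

*For $\epsilon\le1/(5D)$, we also have $N_{\rm rev}\ge cQ/(\epsilon\log^{5/2}m)$.*

*Proof.* Appendix A chooses the precisions by minimax duality. Appendix B turns a maximizing $\mu$ into a family of hard models. ∎

The bound $cD/\epsilon$ holds even if the protocol can call the trainable unitaries and their inverses separately. At constant accuracy, such access therefore improves on Proposition 2 by at most logarithmic factors.

*Results for standard encodings.* With $L$ Pauli rotations per feature, $\Lambda=\{0,\dots,L\}^d$. For a Golomb encoding [17], we take $d=1$ and a ruler with $D$ marks and length $O(D^2)$. Appendix D evaluates $Q$ in both cases. Up to logarithmic factors, the costs are as follows.

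| | General | Pauli | Golomb |
|---|---|---|---|
| Ref. [1] | $T^2/\epsilon^2$ | $(2L+1)^{2d}/\epsilon^2$ | $D^4/\epsilon^2$ |
| Classical | $\lvert\Omega\rvert/\epsilon^2$ | $(2L+1)^d/\epsilon^2$ | $D^2/\epsilon^2$ |
| Superposed | $D/\epsilon^2$ | $(L+1)^d/\epsilon^2$ | $D/\epsilon^2$ |
| Reversible, $\epsilon\le1/(5D)$ | $Q/\epsilon$ | $(\sqrt2L+1)^d/\epsilon$ | $D^{3/2}/\epsilon$ |

The last three rows are optimal up to logarithmic factors. For both encodings at fixed $d$, the bounds on $N_{\rm cl}$ match up to constants, as do those on $N_{\rm sup}$ when $\epsilon\le D^{-1/2}$. Superposed inputs beat every classical-input protocol by a factor exponential in $d$ for Pauli encodings with fixed $L$. For Golomb encodings, the gain is quadratic already for one feature.

*Conclusion.* The cost of surrogation is governed by $|\Lambda-\Lambda|$ for classical inputs, by $|\Lambda|$ for superposed inputs, and by $Q$ for reversible invocations at high precision. Our superposed protocols need joint measurements on many frequency registers, but they never store the qubits of the model.

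The lower bounds are worst-case statements over unrestricted trainable unitaries, so particular ansätze may be cheaper. We have not closed the logarithmic gaps in general, and we have not determined $N_{\rm rev}$ between constant accuracy and $\epsilon\approx1/D$. The lower bound involving $Q$ is proved for reversible invocations as defined above, not for separate access to the trainable unitaries.

## Appendix A: Recovery guarantees

We first reduce the supremum over all inputs to a finite maximum. Let $\mathcal N$ be the equally spaced grid with $4d(2L_i+1)$ points in coordinate $i$, so that $|\mathcal N|=m$.

**Lemma 1.** *A scalar- or vector-valued trigonometric polynomial $h$ of degree at most $L_i$ in each $x_i$ satisfies $\sup_x\|h(x)\|\le2\max_{x\in\mathcal N}\|h(x)\|$.*

*Proof.* Bernstein's inequality for trigonometric polynomials, applied to $\langle w|h\rangle$ for unit vectors $w$, gives $\|\partial_ih\|\le L_i\sup\|h\|$. Every $x$ is within $\pi/(8dL_i)$ of a grid point in each coordinate $i$. Moving to that point changes $h$ by at most $(\pi/8)\sup\|h\|\le\frac12\sup\|h\|$. ∎

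*Proof of the upper bound in Proposition 1.* The characters indexed by $\Omega$ are orthonormal for the uniform distribution on $\Gamma$. For fixed $x$, the real variable $|\Omega|y_tK(x-x_t)$ therefore has mean $f(x)$ and second moment at most $|\Omega|$. It differs from its mean by at most $2|\Omega|$. Bernstein's tail bound gives

$$
\mathbb P\big[|g(x)-f(x)|>\epsilon/2\big]\le2\exp\Big(-\frac{3N\epsilon^2}{32|\Omega|}\Big).
$$

A union bound over $\mathcal N$ and Lemma 1 finish the proof. ∎

For superposed inputs we use two known results.

**Theorem 1 (Shadow tomography [11–13]).** *Let $0\le F_1,\dots,F_m\le1$ be known operators on a finite-dimensional space. From $O(\log m\log(m/\delta)/\eta^2)$ copies of an unknown state, all their expectations can be estimated to within $\eta$ with probability at least $1-\delta$. With $\log^4m$ in place of $\log m$, this is possible in time polynomial in $m$, $1/\eta$, $\log(1/\delta)$, the number of qubits, and the size of circuits block-encoding the $F_j$.*

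**Theorem 2 (Random purification [18]).** *For all $j$ and $q$, there is a channel that maps $\rho^{\otimes j}$ to $\mathbb E\,|\chi\rangle\langle\chi|^{\otimes j}$ for every state $\rho$ on $\mathbb C^q$. Here $\chi\in\mathbb C^q\otimes\mathbb C^q$ is a Haar-random purification of $\rho$.*

*Proof of the upper bounds in Proposition 2.* For $x\in\mathcal N$, set $F_x=1-(1-|u_x\rangle\langle u_x|)^{\otimes D}$. By Eq. (3),

$$
\operatorname{tr}(F_x\rho^{\otimes D})=h(f(x)),\qquad h(s)=1-\Big(1-\frac{1+s}{2D}\Big)^D .
$$

On $[-1,1]$ we have $h'\ge\frac12(1-1/D)^{D-1}\ge1/(2e)$. Apply Theorem 1 to the state $\rho^{\otimes D}$ with $\eta=\epsilon/(8e)$. Each copy of this state costs $D$ invocations. Clip the estimates to $h([-1,1])$ and invert $h$. This estimates $f$ to within $\epsilon/4$ on $\mathcal N$.

By linear programming, find a real trigonometric polynomial $g$ with spectrum in $\Omega$ that is within $\epsilon/4$ of these estimates. The program is feasible because $f$ is a solution. Lemma 1 gives $\sup|f-g|\le\epsilon$. The $F_x$ have block-encoding circuits of size polynomial in $D$, so this proves both the general bound and the efficient one.

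For high precision, we use a Poissonized version of the purify-then-estimate method of Ref. [19]. Let $q=D+1$. Draw $j$ from the Poisson distribution with mean $n$, apply Theorem 2 to $\rho^{\otimes j}$, and embed the result in the Fock space of $q^2$ modes. Averaged over $j$, this is a mixture of coherent states with amplitudes $\sqrt n\,e^{i\theta}\chi$.

Heterodyne detection therefore yields a $q\times q$ matrix $Z=\sqrt nX+G$. Here $XX^\dagger=\rho$, and $G$ is independent of $X$ with independent standard complex Gaussian entries. Output

$$
g(x)=\frac{2D}n\big(\|u_x^\dagger Z\|^2-q\big)-1 ,
$$

which has spectrum in $\Omega$.

For fixed $a\in\mathbb C^q$ and a standard complex Gaussian vector $\xi$, the noncentral $\chi^2$ bound [20] states that

$$
\big|\|a+\xi\|^2-\|a\|^2-q\big|\le\sqrt{(2q+4\|a\|^2)t}+t
$$

with probability at least $1-2e^{-t}$. Conditioned on $X$, this applies with $\|a\|^2=n(1+f(x))/(2D)\le n/D$. Take $t=\log(4m/\delta)$. With probability at least $1-\delta/2$, every $x\in\mathcal N$ satisfies

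$$
|g(x)-f(x)|\le4\sqrt{Dt/n}+\frac{2D\sqrt{2qt}+2Dt}{n}.
$$

This is at most $\epsilon/2$ for $n=C(Dt/\epsilon^2+D^{3/2}\sqrt t/\epsilon)$. Aborting when $j>2n$ adds at most $e^{-n/3}\le\delta/2$ to the failure probability. Lemma 1 applies, and $n=O(D\ell/\epsilon^2)$ when $\epsilon\le D^{-1/2}$. ∎

For reversible invocations, define operators on $\mathbb C^\Lambda$ by

$$
X_\omega=\sum_{k\in\Lambda:\;k-\omega\in\Lambda}|k-\omega\rangle\langle k|,\qquad \Pi_\omega=X_\omega^\dagger X_\omega .
$$

Then $\Pi_\omega$ is a diagonal projector, $X_\omega X_\omega^\dagger=\Pi_{-\omega}$, and $c_\omega=\langle\Psi|X_\omega\otimes M|\Psi\rangle$.

**Lemma 2.** *There is a positive probability vector $(q_\omega)_{\omega\in\Omega}$ with $q_\omega=q_{-\omega}$ and $\|\sum_\omega\Pi_\omega/q_\omega\|\le4Q^2$.*

*Proof.* The norm equals $\max_\mu\sum_\omega p_\omega(\mu)/q_\omega$. This sum is linear in $\mu$ and convex in $q$. By Cauchy–Schwarz, its infimum over positive probability vectors $q$ is $(\sum_\omega\sqrt{p_\omega(\mu)})^2$. Sion's minimax theorem thus provides a $q$ for which the norm is at most $2Q^2$. Replacing $q_\omega$ by $(q_\omega+q_{-\omega})/2$ loses at most a factor of two. ∎

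We also use Hamiltonian simulation [21]: given a unitary block encoding of a Hermitian contraction $h$, one can implement $e^{ish}$ to error $\eta$ with $O(|s|+\log(1/\eta))$ controlled uses of the encoding and its inverse.

*Proof of the upper bound in Proposition 3.* Prepare a pointer register with coordinates $z=(z_{\omega,1},z_{\omega,2})_{\omega\in\Omega}$ and wave function proportional to $e^{-\|z\|^2/4}$. A finite register approximates it arbitrarily well at no cost in invocations. Define

$$
H(z)=\sum_\omega\frac1{\sqrt{q_\omega}}\Big(z_{\omega,1}\frac{X_\omega+X_\omega^\dagger}2+z_{\omega,2}\frac{X_\omega-X_\omega^\dagger}{2i}\Big).
$$

The squares of the coefficient matrices sum to $\sum_\omega\Pi_\omega/q_\omega$. As in Ref. [16], we control $\|H(z)\|$ by matrix concentration. For standard Gaussian $z$, Lemma 2 and the matrix Gaussian series bound [22] give

$$
\mathbb P[\|H(z)\|>\tau]\le2De^{-\tau^2/(8Q^2)}.
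$$

Set $\eta=\delta/8$ and $\tau=Q\sqrt{8\log(2D/\eta^2)}$, so that the right-hand side is $\eta^2$.

Let $h(z)=\langle\Psi|H(z)\otimes M|\Psi\rangle/\tau$ if $\|H(z)\|\le\tau$, and let $h(z)=0$ otherwise. Multiplication by $h$ has a block encoding that uses two invocations: prepare $|\Psi\rangle$, apply a unitary dilation of the known $z$-dependent contraction, and undo the preparation. To control this encoding, it suffices to control the middle step.

With $O(t\tau+\log(1/\eta))$ invocations, we can therefore multiply the wave function by $\exp(it\langle\Psi|H(z)\otimes M|\Psi\rangle)$. The error in the state is at most $2\eta$ from truncation and $\eta$ from simulation, which is less than $\delta/2$ in total.

The ideal phase is linear in $z$. Measuring the momenta returns its coefficients with independent Gaussian errors of variance $1/4$. Rescaling gives

$$
\hat c_\omega=c_\omega+\frac{\sqrt{q_\omega}}{2t}(\xi_{\omega,1}+i\xi_{\omega,2}),
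$$

with independent standard real Gaussians $\xi$. Output $g(x)=\operatorname{Re}\sum_\omega\hat c_\omega e^{-i\omega\cdot x}$. At each $x$, the error is a centered Gaussian of variance $1/(4t^2)$.

For $t=\sqrt{2\log(4m/\delta)}/\epsilon$, the error is at most $\epsilon/2$ on all of $\mathcal N$ with probability at least $1-\delta/2$. Lemma 1 gives the uniform guarantee, and the number of invocations is $O(Q\ell/\epsilon)$. ∎

## Appendix B: Lower bounds

We first show that the hard instances exist for every encoding. Write

$$
\phi_\mu(x)=\sum_{k\in\Lambda}\sqrt{\mu_k}\,e^{-ik\cdot x}|k\rangle,
$$

and write $\phi(x)$ when $\mu$ is uniform. Throughout this appendix, $\gamma=5\epsilon\le1/16$.

**Lemma 3.** *Let $(\psi_k)_{k\in\Lambda}$ be mutually orthogonal vectors with $\sum_k\|\psi_k\|^2=1$. Some model with the given encoding gates prepares $\sum_ke^{-ik\cdot x}\psi_k$, with all other qubits in a fixed state. In particular, this applies to $V\phi_\mu(x)$ for every isometry $V$.*

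*Proof.* For each $k$, choose an eigenvector $v_j(k)$ of the $j$-th encoding gate so that the eigenvalues add up to $k$. The first trainable unitary prepares $\sum_k\|\psi_k\|\,|k\rangle|v_1(k)\rangle$, with $k$ stored in ancillas. The intermediate unitaries map $|k\rangle|v_j(k)\rangle$ to $|k\rangle|v_{j+1}(k)\rangle$. Branch $k$ thus acquires the phase $e^{-ik\cdot x}$. The last unitary maps the nonzero branches to $\psi_k/\|\psi_k\|$. Each step maps an orthonormal family to an orthonormal family. ∎

Encoding gates on disjoint qubits can stay in a common layer in this construction.

Next, we need a standard Fano-type inequality for the relative entropy $\mathrm{KL}$.

**Lemma 4.** *Let $f,f_1,\dots,f_J$ be pairwise more than $2\epsilon$ apart in supremum norm. Let $P,P_1,\dots,P_J$ be laws of an output that is $\epsilon$-close to the respective function with probability at least $1-\delta$. Then*

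$$
\frac1J\sum_j\mathrm{KL}(P_j\|P)\ge\frac14\log\frac J\delta .
$$

*Proof.* Let $E_j$ be the event that the output is $\epsilon$-close to $f_j$. These events are disjoint and are failures for $f$, so $\sum_jP(E_j)\le\delta$. Data processing gives $\mathrm{KL}(P_j\|P)\ge\frac34\log(1/P(E_j))-\log2$. Average over $j$, apply Jensen's inequality, and use $\log2\le\frac12\log(J/\delta)$. ∎

Two $\pm1$-valued variables with means $a,a'\in[-\frac12,\frac12]$ have relative entropy at most their $\chi^2$-divergence,

$$
\frac{(a-a')^2}{1-a'^2}\le\frac43(a-a')^2.\tag{4}
$$

### 1. Classical inputs

Call $\pi$ a *coupling* if it is a symmetric probability distribution on $\Lambda^2$, its marginal $\mu$ is positive, and $k-k'$ is uniform on $\Omega$ under $\pi$. One always exists: take $\pi(k,k')=1/(|\Omega|n_{k-k'})$, where $n_\omega$ counts the pairs with difference $\omega$. Set $\kappa=\max_{k,k'}\pi(k,k')/\mu_k$.

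**Lemma 5.** *If each $\Lambda_i$ is an integer interval or a Golomb ruler, there is a coupling with $\kappa\le D^{-1/2}$.*

*Proof.* Products of couplings are couplings, and $\kappa$ is multiplicative, so we may assume $d=1$. For a Golomb ruler, the coupling above has uniform marginal and $\kappa=D/(D^2-D+1)\le D^{-1/2}$.

For $\Lambda=\{0,\dots,L\}$, we use the classical arcsine weights $a_j=\binom{2j}j4^{-j}$. They are decreasing and satisfy

$$
\sum_{j=0}^na_ja_{n-j}=1,\qquad\sum_{j=0}^na_j=(2n+1)a_n .
$$

Set $\pi(k,k')=a_{\min(k,k')}\,a_{L-\max(k,k')}/(2L+1)$. The first identity makes the difference uniform. The second gives

$$
\mu_k=\frac{a_k\,(2(L-k)+1)a_{L-k}+a_{L-k}\,2ka_k}{2L+1}=a_ka_{L-k}.
$$

Hence

$$
\frac1\kappa\ge(2L+1)a_L=\prod_{j=1}^L\Big(1+\frac1{2j}\Big)\ge\prod_{j=1}^L\sqrt{1+\frac1j}=\sqrt{L+1}.\qquad∎
$$

*Proof of the lower bounds in Proposition 1.* Fix a coupling and set $A_{kk'}=\pi(k,k')/\sqrt{\mu_k\mu_{k'}}$. This matrix is symmetric and similar to a stochastic matrix, so $\|A\|\le1$. Let $A_y=Z_yAZ_y^\dagger$ with $Z_y=\operatorname{diag}(e^{-ik\cdot y})$. Then

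$$
\langle\phi_\mu(x)|A_y|\phi_\mu(x)\rangle=K(x-y),\qquad K(0)=1,\qquad\mathbb E_yK(x-y)^2=\frac1{|\Omega|},
$$

where $y$ is uniform on $[0,2\pi)^d$.

Take $J=1$ in general, and $J=\lfloor D^{1/8}\rfloor$ for the coupling of Lemma 5. Draw $y_1,\dots,y_J$ independently and uniformly. Let $\mathcal G$ be the event that

$$
\Big\|\sum_j|A_{y_j}|\Big\|\le8\quad\text{and}\quad K(y_i-y_j)\le\tfrac12\ \text{ for all }i\ne j ,
$$

where $|A|=\sqrt{A^2}$.

We claim that $\mathbb P[\mathcal G]\ge1/2$. This is clear for $J=1$. Otherwise $D\ge256$. The matrix $\mathbb E|A_y|$ is diagonal, with entries $|A|_{kk}\le\sqrt{(A^2)_{kk}}\le\sqrt\kappa$. Thus $\nu=\|\sum_j\mathbb E|A_{y_j}|\|\le D^{-1/8}$. By the matrix Chernoff bound for independent positive contractions [22], the first condition fails with probability at most $D(e\nu/8)^8\le(e/8)^8$. By Markov's inequality, the second fails with probability at most $2J^2/|\Omega|\le1/32$. This proves the claim.

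On $\mathcal G$, consider

$$
f(x)=\gamma\sum_{i=1}^JK(x-y_i),\qquad f_j(x)=f(x)-\gamma K(x-y_j).
$$

Evaluation at the points $y_j$ shows that these functions are pairwise at least $\gamma/2>2\epsilon$ apart. Each has the form $\langle\phi_\mu(x)|B|\phi_\mu(x)\rangle$ with $B$ Hermitian and $\|B\|\le8\gamma\le1/2$. Lemma 3 realizes it with $V=\sum_{b=\pm1}|b\rangle\otimes\sqrt{(1+bB)/2}$, where $M$ measures $b$.

Let $P,P_j$ be the output laws of a successful protocol with $N$ invocations. The chain rule and Eq. (4) give

$$
\mathrm{KL}(P_j\|P)\le\frac43\gamma^2\,\mathbb E_{f_j}\sum_{t=1}^NK(x_t-y_j)^2 ,
$$

where the $x_t$ are the inputs queried when the model is $f_j$.

Let $\mathcal G_j\supseteq\mathcal G$ be the event defined like $\mathcal G$, but with $y_j$ omitted. On $\mathcal G_j$ the model $f_j$ is well defined, and neither $\mathcal G_j$ nor $f_j$ depends on $y_j$. We may thus enlarge $\mathcal G$ to $\mathcal G_j$ on the right-hand side and average over $y_j$ first. Together with Lemma 4, this yields

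$$
\frac18\log\frac J\delta\le\mathbb E\Big[\mathbf 1_{\mathcal G}\frac1J\sum_j\mathrm{KL}(P_j\|P)\Big]\le\frac{4\gamma^2N}{3|\Omega|}.
$$

Finally, $J=\lfloor D^{1/8}\rfloor\ge D^{1/8}/2$ implies $\log(J/\delta)\ge\frac18\log(D/\delta)$. ∎

### 2. Superposed inputs

**Lemma 6.** *Let $J=\lfloor D/2\rfloor+1$. There is an orthonormal basis $e_1,\dots,e_D$ of $\mathbb C^\Lambda$ such that the functions*

$$
f_z(x)=\gamma\sum_{j=1}^Jz_j|\langle e_j|\phi(x)\rangle|^2,\qquad z\in\{0,1\}^J,
$$

*are pairwise at least $\gamma/2$ apart in supremum norm.*

*Proof.* We have $\mathbb E_x|\phi(x)\rangle\langle\phi(x)|=1/D$. We can therefore choose $x_1,\dots,x_J$ successively so that $\phi(x_j)$ has squared distance at least $1-(j-1)/D\ge1/2$ from the span of its predecessors. Apply Gram–Schmidt and complete the result to a basis. Then $|\langle e_i|\phi(x_i)\rangle|^2\ge1/2$, and $\langle e_j|\phi(x_i)\rangle=0$ for $j>i$. If $i$ is the first index at which $z$ and $z'$ differ, it follows that $|f_z(x_i)-f_{z'}(x_i)|\ge\gamma/2$. ∎

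We write $z^j$ for $z$ with bit $j$ flipped.

*Proof of the lower bound in Proposition 2.* For $s\in(-1,1)^D$ and phases $\theta_{j,b}$, consider the model $V\phi(x)$ with

$$
Ve_j=\sum_{b=\pm1}\alpha_{j,b}|j\rangle|b\rangle,\qquad\alpha_{j,b}=e^{i\theta_{j,b}}\sqrt{\frac{1+bs_j}2},\tag{5}
$$

where $M$ measures $b$. For $s=(\gamma z,0,\dots,0)$ the output is $f_z$, whatever the phases.

Purify a protocol with $N$ invocations. Each invocation is linear in $\alpha$, so the final state is $\sum_n\alpha^n|\Phi_n\rangle$. Here $n=(n_{j,b})$ ranges over multi-indices with sum $N$, and the vectors $\Phi_n$ do not depend on $\alpha$.

Averaging over independent uniform phases removes all cross terms. A related use of random phases appears in Ref. [23]. The averaged output law is therefore obtained by applying a fixed channel to a sample from

$$
\nu_s(n)=\|\Phi_n\|^2\prod_{j,b}\Big(\frac{1+bs_j}2\Big)^{n_{j,b}} .
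$$

This is a probability distribution for every $s\in(-1,1)^D$. Differentiating its normalization with respect to $s_j$ gives

$$
\mathbb E_s\,n_{j,b}=\frac{1+bs_j}2\,\mathbb E_s\,n_j,\qquad n_j=n_{j,+1}+n_{j,-1}.
$$

If $s'$ differs from $s$ only in coordinate $j$, it follows that

$$
\mathrm{KL}(\nu_s\|\nu_{s'})=\mathbb E_s[n_j]\sum_b\frac{1+bs_j}2\log\frac{1+bs_j}{1+bs'_j}.
$$

Let $P_z$ be the phase-averaged output law for $f_z$. Data processing, Eq. (4) and $\sum_jn_j=N$ give

$$
\sum_{j=1}^J\mathrm{KL}(P_z\|P_{z^j})\le\frac43\gamma^2N .
$$

Lemmas 4 and 6 give $\sum_j\mathrm{KL}(P_{z^j}\|P_z)\ge\frac J4\log(J/\delta)$. The two sums have the same average over uniform $z$. Hence $N\ge3J\log(J/\delta)/(16\gamma^2)$, and $J>D/2$ completes the proof. ∎

### 3. Reversible invocations

*Proof of the bound $cD/\epsilon$ in Proposition 3.* We use the adversary method [24] on the models of Eq. (5), with $s=(\gamma z,0,\dots,0)$ and all phases zero. These differ from the model with $z=0$ by a final unitary $Y_z$, which rotates the qubit $b$ in block $j$ by the angle $\frac{z_j}2\arcsin\gamma$. A reversible invocation can be simulated with one use each of $Y_z$ and $Y_z^\dagger$. A direct call to the last trainable unitary or its inverse needs one use.

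Let $\Phi_z$ be the current state of the purified protocol, and set

$$
w=\mathbb E_z\sum_{j=1}^J\operatorname{Re}\langle\Phi_z|\Phi_{z^j}\rangle .
$$

Initially $w=J$. At the end $w\le\sqrt3J/2$, because $\Phi_z$ and $\Phi_{z^j}$ must have trace distance at least $1/2$.

The unitaries $Y_z$ and $Y_{z^j}$ differ only on block $j$, and there by at most $\gamma$ in norm. Let $G_j$ be the projector onto that block. One use of $Y_z^{\pm1}$ changes $w$ by at most

$$
\gamma\,\mathbb E_z\sum_j\|G_j\Phi_z\|\,\|G_j\Phi_{z^j}\|\le\gamma\,\mathbb E_z\sum_j\|G_j\Phi_z\|^2\le\gamma .
$$

Thus $2N\gamma\ge(1-\sqrt3/2)J$. ∎

For the bound involving $Q$, we need many models whose outputs are separated although their states are close.

**Lemma 7.** *Let $\epsilon\le1/(5D)$. There are $r\ge1$ and $\beta>0$ with $r/\beta\ge cQ/(\epsilon\log^{3/2}m)$, and a family $\mathcal Z$ of at least $\max\{2,e^{r/8}/2\}$ models with a common observable, such that:*

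1. *their outputs are pairwise more than $2\epsilon$ apart;*
2. *their states satisfy $\sup_x\|\psi_z(x)-\psi_*(x)\|\le\beta$ for a fixed model $\psi_*$;*
3. *the functions $\psi_z$ lie in an affine space of complex dimension at most $2D^2$.*

*Proof.* Let $\mu$ be the average of a maximizer for $Q$ and the uniform distribution. Then $p_\omega\ge1/(2D)$ for all $\omega\in\Omega$, and $\sum_\omega\sqrt{p_\omega}\ge Q/\sqrt2$.

From each set $\{\omega,-\omega\}$, keep one element with the larger value of $p_\omega$. Sort the retained values as $p_{(1)}\ge p_{(2)}\ge\cdots$. Then

$$
\frac Q{2\sqrt2}\le\sum_j\sqrt{p_{(j)}}\le(1+\log|\Omega|)\max_jj\sqrt{p_{(j)}} .
$$

Let $r$ attain the maximum, set $p=p_{(r)}$, and let $\Omega'$ contain the first $r$ frequencies. Thus $r\sqrt p\ge cQ/\log m$.

For $z\in\{\pm1\}^{\Omega'}$, define

$$
B_z=\frac{3\epsilon\sqrt D}{\sqrt r}\sum_{\omega\in\Omega'}\frac{z_\omega}{p_\omega}\sum_{k\in\Lambda:\;k-\omega\in\Lambda}\sqrt{\mu_k}\,|k\rangle\langle k-\omega| .
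$$

Its squared Frobenius norm is at most $9\epsilon^2D/p\le18\epsilon^2D^2<1$. Hence $B'_z=(1-B_z^\dagger B_z)^{1/2}$ is defined. The Fourier components of

$$
\psi_z(x)=\frac1{\sqrt2}\Big(|0\rangle\phi_\mu(x)+|1\rangle B_z\phi(x)+|2\rangle B'_z\phi(x)\Big)
$$

are mutually orthogonal, so Lemma 3 applies. The state is affine in the entries of $B_z$ and $B'_z$, which gives property 3.

Take $M=|0\rangle\langle1|+|1\rangle\langle0|$ on the first register. Since

$$
B_z\phi(x)=\frac{3\epsilon}{\sqrt r}\sum_{\omega\in\Omega'}\frac{z_\omega e^{i\omega\cdot x}}{p_\omega}\Pi_\omega\phi_\mu(x)\tag{6}
$$

and $\|\Pi_\omega\phi_\mu(x)\|^2=p_\omega$, the output is

$$
f_z(x)=\frac{3\epsilon}{\sqrt r}\sum_{\omega\in\Omega'}z_\omega\cos(\omega\cdot x).
$$

These cosines are orthogonal and have mean square at least $1/2$. Sign vectors at Hamming distance at least $r/4$ therefore give $\mathbb E_x(f_z-f_{z'})^2\ge9\epsilon^2/2>(2\epsilon)^2$.

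For uniform signs and fixed vectors $v_\omega$, Hoeffding's inequality in Hilbert space [25] states that

$$
\mathbb P\Big[\Big\|\sum_\omega z_\omega v_\omega\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_\omega\|v_\omega\|^2}\Big).
$$

In Eq. (6), $\sum_\omega\|v_\omega\|^2\le9\epsilon^2/p$. By a union bound over $\mathcal N$ and Lemma 1, at least half of all $z$ satisfy

$$
\sup_x\|B_z\phi(x)\|\le\beta:=6\epsilon\sqrt{2\log(4m)/p}.
$$

This set is closed under $z\mapsto-z$. Start with one such pair and extend it to a maximal subset $\mathcal Z$ with pairwise distances at least $r/4$. A Hamming ball of radius $r/4$ contains at most a fraction $e^{-r/8}$ of the cube. This gives the claimed size and property 1.

Define $\psi_*$ by replacing $(B_z,B'_z)$ with $(0,1)$. The inequality $(1-\sqrt{1-a})^2\le a$ on $[0,1]$ gives $\|(1-B'_z)\phi(x)\|\le\|B_z\phi(x)\|$, and property 2 follows. The bound on $r/\beta$ follows from that on $r\sqrt p$. ∎

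*Proof of the bound involving $Q$ in Proposition 3.* We combine dimension counting [26] with the truncation of weak queries [27]. On input $x$, an invocation acts as

$$
R_z(x)=1-\big(|\bot\rangle-|\psi_z(x)\rangle\big)\big(\langle\bot|-\langle\psi_z(x)|\big).
$$

For the family of Lemma 7, write $R_z=R_*+\Delta_z$. Then $\|\Delta_z\|\le3\beta$, and all $\Delta_z$ lie in one operator space of dimension at most $n_0=(2D^2+1)^2$.

Let $\Phi_z$ be the final state of a purified protocol with $N$ invocations, and set $a=3N\beta$. Telescoping gives $\|\Phi_z-\Phi_*\|\le a$. Two members of $\mathcal Z$ must give states at distance at least $1/2$, so $a\ge1/4$.

Expand $\Phi_z$ in powers of $\Delta_z$. The term of order $j$ has norm at most $a^j/j!\le(ea/j)^j$. It lies in a subspace of dimension at most $n_0^j$ that does not depend on $z$. For $j_0=\lceil2ea\rceil+4$, the terms with $j>j_0$ have total norm at most $2^{-j_0}\le1/16$. All $\Phi_z$ are thus within $1/16$ of one subspace of dimension at most $n_0^{j_0+1}$. Let $\Pi$ be its projector.

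Let $E_z$ be the measurement operator for an output that is $\epsilon$-close to $f_z$. These events are disjoint, so $\sum_zE_z\le1$. Success implies

$$
\|E_z^{1/2}\Pi\Phi_z\|\ge\frac{\sqrt3}2-\frac1{16}>\frac1{\sqrt2},
$$

and hence $\operatorname{tr}(\Pi E_z)\ge1/2$. Summing over $\mathcal Z$ gives $e^{r/8}/4\le n_0^{j_0+1}$. Because $a\ge1/4$ and $D\ge2$, this yields $r\le Ca\log D$. Therefore

$$
N\ge\frac{c\,r}{\beta\log D}\ge\frac{c\,Q}{\epsilon\log^{5/2}m}.\qquad∎
$$

## Appendix C: Compression of surrogates

**Lemma 8.** *From a surrogate $g$ of error $\epsilon$, one can obtain, without further invocations, a surrogate of error $6\epsilon$ of the form*

$$
\tilde g(x)=\frac1r\sum_{j=1}^r\Big|\sum_{k\in\Lambda}a_{j,k}e^{-ik\cdot x}\Big|^2-1,\qquad r=O(\log m/\epsilon^2).
$$

*Any fixed-length representation of surrogates of error $\epsilon$ needs at least $D/2$ bits.*

*Proof.* Let $v_x=\sqrt D\,u_x$. Find a matrix $A\ge0$ with $|v_x^\dagger Av_x-1-g(x)|\le\epsilon$ on $\mathcal N$. By Eq. (3), the block of $2\rho$ indexed by $\Lambda$ is feasible for this semidefinite program.

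We now apply a Johnson–Lindenstrauss sketch. Draw $a_1,\dots,a_r$ as independent centered complex Gaussian vectors with covariance $A$. For $x\in\mathcal N$, the variables $|v_x^\dagger a_j|^2$ are exponential with mean $v_x^\dagger Av_x\le3$. Their average deviates from this mean by more than $\epsilon$ with probability at most $2e^{-cr\epsilon^2}$.

For the stated $r$, all deviations on $\mathcal N$ are at most $\epsilon$ with probability at least $1/2$. This can be checked, and the draw repeated if necessary. Then $|\tilde g-f|\le3\epsilon$ on $\mathcal N$, and Lemma 1 applies.

For the lower bound, the $2^J$ functions of Lemma 6 require distinct surrogates. ∎

## Appendix D: Evaluation of $Q$ for standard encodings

Let $\Lambda=\prod_i\{0,\dots,L_i\}$ and $Q_0=\prod_i(1+\sqrt2L_i)$. Write $|\omega|_0$ for the number of nonzero entries of $\omega$. If $\mu$ is uniform on the $2^d$ corners of $\Lambda$, then $p_\omega=2^{-|\omega|_0}$, and so $\sum_\omega\sqrt{p_\omega}=Q_0$.

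Conversely, $q_\omega=2^{-|\omega|_0/2}/Q_0$ is a probability vector on $\Omega$. For every $\mu$, Cauchy–Schwarz gives

$$
\Big(\sum_\omega\sqrt{p_\omega}\Big)^2\le\sum_\omega\frac{p_\omega}{q_\omega}=Q_0\sum_k\mu_k\sum_{k'\in\Lambda}2^{|k-k'|_0/2}=Q_0^2 .
$$

Thus $Q=\prod_i(1+\sqrt2L_i)$.

For a Golomb ruler, $p_0=1$ and $p_{k-k'}=\mu_k$ whenever $k\ne k'$. Hence

$$
Q=1+(D-1)\max_\mu\sum_k\sqrt{\mu_k}=1+(D-1)\sqrt D .
$$
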